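\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{The $N$-player war of attrition with partly observed departures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $N$-player war of attrition of Haigh and Cannings has a static form, in which departures go unnoticed, and a dynamic form, in which they are all seen at once. Helgesson and Wennberg showed that the two have the same time evolution as $N\to\infty$. They also showed that the static model has an evolutionarily stable strategy (ESS) for convex prizes, and none for the concave prizes $(k/N)^\alpha$, $0<\alpha<1$, when $N$ is large.

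We determine how far these results extend to games in between, where departures are reported publicly after independent random delays. The delays may be zero or infinite, and their distribution functions obey a Lipschitz condition. For a strictly increasing $\mathcal C^1$ prize function, all such reporting rules give the same limiting time evolution. If each departure is reported at once with probability $p$, and otherwise never, the theorem on convex prizes holds exactly when $p\le1/2$, and the theorem on concave powers exactly when $p<1/2$. For \emph{every} strictly increasing prize sequence we construct a rule, depending on the prizes, under which there is a unique ESS. One rule that serves all these sequences exists if and only if $N\le4$. The ESS is taken in the sense of Palm, and strategies that agree on almost every history of play are identified.
\end{abstract}

\maketitle

\tableofcontents

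\section{Introduction}

In the war of attrition of J. Maynard Smith \cite{Maynard}, two animals settle a dispute by waiting, at a cost proportional to time, until one of them gives up. The game has a unique evolutionarily stable strategy (ESS), which is to wait for an exponentially distributed time; see D. T. Bishop and C. Cannings \cite{BC}. In 1989 J. Haigh and C. Cannings \cite{HC} let $N$ players compete for prizes $V_1,\dots,V_N$, awarded in order of departure. With three or more players one has to say what the remaining players learn when somebody leaves. In the \emph{dynamic model} they see every departure and choose new waiting times. In the \emph{static model} they see nothing until the game is over. The same distinction separates the noisy and the silent duels of classical game theory \cite{Karlin}. Nash equilibria of silent timing games with general rank-order payoffs were studied by A. Park and L. Smith \cite{PS}.

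The work closest to ours is that of P. Helgesson and B. Wennberg \cite{HW}. For prizes $V_k=V(k/N)$ they showed that, in both models, the fraction of players who have left by time $t$ tends to $V^{-1}(t)$. Using a second order condition from \cite{HC}, they proved that the static model has a unique ESS when the prizes are increasing and convex \cite[Corollary 5.4]{HW}. They also proved that it has none for $V(x)=x^\alpha$, $0<\alpha<1$, and large $N$ \cite[Theorem 5.5]{HW}, and they expected the same failure for prize functions that are neither convex nor concave.

Since the two extremes of information lead to the same time evolution, one may ask how much information the two stability theorems can bear, and whether a suitable amount of it makes convexity unnecessary. We answer both questions for a class of \emph{reporting rules}, under which each departure is made public after a random delay (Definition \ref{def:rule}). The limit $V^{-1}(t)$ is the same for all of them (Proposition \ref{prop:limit}), but stability is not. When departures are noticed at once with probability $p$, and otherwise never, both theorems of \cite{HW} stop at $p=1/2$ (Theorem \ref{thm:threshold}).

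Our main example is a rule which begins by reporting half of the departures and uncovers the others at a pace adapted to the prizes. It removes the curvature of the prizes from the stability condition, and gives a unique ESS for every $N$ and every strictly increasing prize sequence (Theorem \ref{thm:balanced}). We then show that the main features of this rule are forced. For concave powers, any successful rule must report the earliest departures instantly with probability at least $1/2-\mathcal O(1/N)$ (Proposition \ref{prop:lower}). A constant probability is not enough in general (Proposition \ref{prop:smooth}). Finally, a rule that does not depend on the prizes can succeed for all of them if and only if $N\le4$ (Theorem \ref{thm:universal}).

The proofs rest on one identity for the payoff of a mutant who meets another mutant. The device of adding the payoffs of the two goes back to the two-player theory \cite{BC}, and in the static model the identity reduces to the functional of Haigh and Cannings used in \cite[Section 5]{HW}.

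\section{Preliminaries and introductory results}

It is helpful to see first, informally, where the number $1/2$ comes from. This paragraph is not used in the proofs. In a large game where a fraction $q$ has left, each remaining player quits at rate $1/((1-q)V'(q))$. Suppose that mutants leave early, so that an extra fraction $\phi(t)$ is out at time $t$. This raises the current prize by $V'\phi$, and gives the mutants an advantage proportional to $\int V'\phi\,d\phi=-\frac12\int V''\phi^2dq$. If the other players raise their estimate of $q$ by $\theta\phi$, they adjust their rate, and this adds $\theta\int\big(V''-V'/(1-q)\big)\phi^2dq$. At $\theta=1/2$ the terms with $V''$ cancel and what remains is negative. Our task is to achieve this cancellation exactly, for finite $N$ and after every history.

We now fix $N\ge2$ and prizes $V_1<\dots<V_N$, and put
\[
c_r:=V_{r+2}-V_{r+1}>0,\qquad r=0,\dots,N-2 .
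\]
The prizes are \emph{convex} if $c_r$ is non-decreasing. The $k$th player to leave gets $V_k$, and the game ends when one player is left. It is convenient to express the payoff as follows. A player starts with $V_1$, collects $c_r$ if she outlasts the $(r+1)$st departure of an opponent, and pays one unit per unit of time while she and at least one opponent are present. Players who leave together are ordered by a fair lottery. We let the last player continue formally after the end of the game, which has no effect on the payoffs.

The players learn about departures through anonymous public \emph{reports}. A round ends when one or several reports are made, and a new round then begins. The \emph{record} $\omega$ lists the time and the number of reports for each completed round. We write $j=j(\omega)$ for the total number of reports and $t_\omega$ for the starting time of the current round.

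\begin{definition}\label{def:rule}
A \emph{reporting rule} is a Borel function $p(t,s)=p(t,s;\omega)\in[0,1]$, $0\le s\le t$, which depends on $\omega$ only through the reports made before time $t$. It is non-decreasing in $t$, and Lipschitz in $(t,s)$ on bounded sets, uniformly in $\omega$. The players carry independent labels $Z_i$, uniform on $[0,1]$ and known to nobody. If player $i$ leaves at time $s$, she is reported at the first time $t\ge s$ with $Z_i\le p(t,s)$, if there is one. The rule is \emph{flat} if $p(t,s)$ does not depend on $s$.
\end{definition}

Thus $p(t,t)$ is the probability that a departure at time $t$ is noticed at once. A flat rule describes a growing visibility, which reveals an empty place as soon as it reaches the label of that place. The constant rule $p\equiv0$ is the static model. The constant rule $p\equiv1$ is the dynamic model, up to the convention for ties.

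Each player also has a private random number $U_i$, uniform on $[0,1]$. We call $(U_i,Z_i)$ her \emph{pair}, and all $2N$ variables are independent. A \emph{strategy} is a Borel map which assigns to $(\omega,U)$ a planned departure time in $[t_\omega,\infty]$. The player leaves at that time unless the round ends strictly earlier. Atoms, immediate reactions and dependence on the whole record are all allowed. A player who always plans the time $\infty$ is said to be \emph{held}.

For a strategy $H$ and a record $\omega$, let $F_H(t)$ be the probability that a player who receives the reports in $\omega$, and no others, has left by time $t$. Put
\begin{equation}\label{eq:P}
P_H(t):=\int_{[0,t]}p(t,s)\,dF_H(s)=p(t,t)F_H(t)-\int_0^tF_H(s)\,\partial_sp(t,s)\,ds ,
\end{equation}
which is the probability that she has been reported by time $t$, and put
\begin{equation}\label{eq:u}
u_H:=\frac{F_H-P_H}{1-P_H},\qquad\text{so that}\qquad 1-F_H=(1-P_H)(1-u_H).
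\end{equation}
The functions $F_H$ of the players determine the law of the play, round by round.

Behaviour after records that never occur is not subject to selection. We therefore call $H'$ \emph{equivalent} to $H$ if $F_{H'}=F_H$ for almost every record with $j\le N-2$. Here the records are those generated when $N-1$ players use $H$ and one is held. Uniqueness will always mean uniqueness up to equivalence. As in \cite{HW}, we write $\J_N(H'\,|\,\cdot\,)$ for the expected payoff of $H'$ against a list of opponents, and we use the definition of Palm \cite{Palm}.

\begin{definition}\label{def:ess}
A strategy $H$ is an \emph{equilibrium} if $\J_N(H'|H^{\oplus(N-1)})\le\J_N(H|H^{\oplus(N-1)})$ for all $H'$. It is an \emph{ESS} if, in addition,
\[
\J_N\big(H\,|\,H^{\oplus(N-2)},H'\big)>\J_N\big(H'\,|\,H^{\oplus(N-2)},H'\big)
\]
for every $H'$ which gives equality in the first condition and is not equivalent to $H$.
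\end{definition}

A mutant is here a strategy for the whole game. The ESS of the dynamic model in \cite{HC,HW} is instead an ESS of each round taken separately. Stability at each stage is known to be a weaker property (see \cite{Selten}), so our negative results for $p\equiv1$ do not conflict with theirs.

The following lemma describes what the reports reveal.

\begin{lemma}\label{lem:indep}
Let the players use any strategies, and consider either a fixed time or the beginning of a given round. Condition on the record, on the identities behind the reports, and on the pairs of some fixed set of players. Then the pairs of the other unreported players are independent. Each is uniform on the set of pairs for which that player would not yet have been reported along this record. In particular, at a fixed time $t$, such a player using $H$ has left with probability $u_H(t)$.
\end{lemma}

\begin{proof}
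Let $I$ be a set of players disjoint from the fixed set, and run the game with the members of $I$ held. This modified game is independent of their pairs. For each $i\in I$ its record determines the set $\Gamma_i$ of pairs for which $i$ would not yet have been reported. Consider the event that, outside the fixed set, the unreported players of the true game are exactly those of $I$. It occurs if and only if the same is true in the modified game and $(U_i,Z_i)\in\Gamma_i$ for all $i\in I$. On this event the two games have produced the same reports. The claim follows from Fubini's theorem.
\end{proof}

\section{Equilibrium and convergence in the $N$-player limit}\label{sec:eq}

After $j\le N-2$ reports, a player who is still present has
\[
n:=N-1-j
\]
unreported opponents. Suppose that each of them has left with probability $u$, independently, and that those who remain quit at rate $h$. With
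\[
C_j(u):=\sum_{r=0}^{n-1}c_{j+r}\binom{n-1}{r}u^r(1-u)^{n-1-r},
\]
she collects prize money at the expected rate $n(1-u)hC_j(u)$ and pays at the expected rate $1-u^n$. The two rates agree when $h$ equals
\begin{equation}\label{eq:h}
h_j(u):=\frac{1+u+\dots+u^{n-1}}{nC_j(u)} .
\end{equation}
For the formal continuation we set $h_j:=h_{N-2}$ when $j>N-2$. All the $h_j$ take values between $\underline h:=1/(N\max c_r)$ and $\overline h:=1/\min c_r$.

Along each record we consider the equation
\begin{equation}\label{eq:F}
\dot F=(1-F)\,h_{j(t)}(u(t)),\qquad F(0)=0,
\end{equation}
where $j(t)$ counts the reports up to time $t$, and $P$ and $u$ are obtained from $F$ by \eqref{eq:P} and \eqref{eq:u}. It has a unique solution. Indeed, the map $F\mapsto1-\exp(-\int_0^th_j(u)\,ds)$ preserves the set of continuous non-decreasing functions with $0\le F(t)\le1-e^{-\overline ht}$. On this set $0\le P\le F$, and by \eqref{eq:P} the value $u(t)$ is a Lipschitz function of $F|_{[0,t]}$ in the supremum norm, uniformly for bounded $t$. Picard iteration therefore applies. It also shows that $F(t)$ is a Borel function of the reports made before $t$.

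Let $G$ be the strategy of leaving when $F(t)$ reaches $U$, so that $F_G=F$. Players using $G$ are called \emph{residents}. From now on $F,P,u$ refer to $G$, and we abbreviate $h=h_j(u)$, $C=C_j(u)$ and $C'=C_j'(u)$. We need two facts about residents.

First, fix the pairs of all players except a resident $i$. Until she leaves, the game agrees with the game in which she is held, and her departure time $\tau_i$ has the density $(1-F)h$ computed in that game. Hence, almost surely, anything else that happens at time $\tau_i$ is a reaction to her departure and belongs to a later round. Moreover $\E\tau_i\le1/\underline h$, and
\begin{equation}\label{eq:rate}
\E f(\tau_i)=\E\int_0^{\tau_i}f(t)\,h\,dt
\end{equation}
whenever $f(t)$ is a bounded function of the play before time $t$.

Second, suppose that there are $m$ residents and that the other players are held. By Lemma \ref{lem:indep}, applied at the beginning of each round, the reports arrive one at a time, at the rate
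\begin{equation}\label{eq:reports}
(m-j)\,\frac{\dot P}{1-P}
\end{equation}
given the record. So the null sets of records with $j\le N-2$ are the same for all $m\ge N-2$.

\begin{proposition}\label{prop:nash}
For every reporting rule and every strategy $H$ we have $\J_N(H|G^{\oplus(N-1)})=V_1$. Thus $G$ is an equilibrium. Every equilibrium is equivalent to $G$.
\end{proposition}

\begin{proof}
By \eqref{eq:rate} and Lemma \ref{lem:indep}, the player using $H$ collects an expected amount $\E\int n(1-u)hC\,dt$ and pays $\E\int(1-u^n)\,dt$. Both integrals are over the times when she is present and $j\le N-2$. The first is at most $V_N-V_1$, and the two are equal by \eqref{eq:h}. Uniqueness is proved in Appendix \ref{app:unique}.
\end{proof}

The next proposition extends the common limit found in \cite[Corollary 3.3 and Proposition 4.2]{HW} to all reporting rules.

\begin{proposition}\label{prop:limit}
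Let $V\in\mathcal C^1[0,1]$ be strictly increasing with $V(0)=0$, and let $V_k=V(k/N)$. Choose any reporting rule for each $N$, and let $X_N(t)$ be the fraction of players who have left by time $t$ when all use $G$. Then $\sup_t|X_N(t)-q(t)|\to0$ in probability, where $q(t):=V^{-1}(\min\{t,V(1)\})$.
\end{proposition}

\begin{proof}
Since $X_N(t)$ is the empirical distribution function of the $U_i$ at the point $F(t)$, the Glivenko--Cantelli theorem allows us to replace $X_N$ by $F$. Fix $\delta\in(0,1)$ and stop at the time $T$ when $F=1-\delta$. By \eqref{eq:reports} with $m=N$, the stopped process $(1-j/N)/(1-P)$ is a bounded martingale of finite variation, starting at $1$. It has at most $N$ jumps, each of size at most $1/(N\delta)$, so its quadratic variation is at most $1/(N\delta^2)$. Doob's inequality gives $j/N=P+o(1)$. Here and below $o(1)$ tends to zero in probability, uniformly in $t\le T$.

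It follows that $n/N=1-P+o(1)$, and that $u^n=o(1)$ because $u\le1-\delta$ and $P\le1-\delta$. Also $(j+(n-1)u)/N=F+o(1)$ by \eqref{eq:u}. Chebyshev's inequality for the binomial distribution and the uniform continuity of $V'$ give $NC=V'(F)+o(1)$. By \eqref{eq:F},
\[
1=\frac{nC}{(1-P)(1-u^n)}\,\dot F=\big(V'(F)+o(1)\big)\dot F .
\]
Hence $t=V(F(t))+o(1)$, and $F(t)=q(t)+o(1)$ for $t\le T$ since $q$ is uniformly continuous. After time $T$ both functions lie in $[1-\delta-o(1),1]$. As $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{Stability of the equilibrium strategy}

By Proposition \ref{prop:nash} every strategy is a best reply to $G$. Stability is therefore decided by the sign of
\[
\Delta(H):=\J_N\big(G\,|\,G^{\oplus(N-2)},H\big)-\J_N\big(H\,|\,G^{\oplus(N-2)},H\big).
\]
We express this number in the \emph{reference game}, which has $N-2$ residents and two held players. Along its record we define
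\begin{equation}\label{eq:Q}
\begin{gathered}
\theta:=p(t,t)(1-u),\\
Q:=(1-2\theta)(1-u)\,hC'+2\theta\,hC+2(1-\theta)\,u^{n-1},
\end{gathered}
\end{equation}
with $u^0=1$. The process $Q$ is bounded and right-continuous in $t$. For $p\equiv0$ it is the function $Q[G_N]$ of \cite[Section 5]{HW}.

\begin{theorem}\label{thm:identity}
For every reporting rule there is a bounded process $\beta_0$ with $\E\int_0^\infty|\beta_0|\,dt<\infty$ such that, for every strategy $H$ and with $\phi:=F_H-F$,
\begin{equation}\label{eq:identity}
2\Delta(H)=\E\int_0^\infty Q\,\phi^2\,dt+2\,\E\int_0^\infty\beta_0(t)\,\phi(t)\int_0^t\phi(s)\,\partial_sp(t,s)\,ds\,dt .
\end{equation}
The expectations refer to the reference game, and both sides may equal $+\infty$. For a flat rule the last term vanishes.
\end{theorem}

\begin{proof}
In the reference game, let $X=X(t)$ be the number of residents who have left, and let $R=N-2-X$. Given the record at time $t$, the variable $X-j$ is binomial with parameters $n-1$ and $u$. Define
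\begin{gather*}
\beta_1:=\E[hRc_X\,|\,\omega]-1,\qquad
\beta_0:=\E[hRc_{X+1}-\mathbb I_{\{R\ge1\}}\,|\,\omega],\\
\gamma:=\E[hR(c_{X+1}-c_X)\,|\,\omega],
\end{gather*}
where products with $R=0$ are zero. The residents have finite expected departure times, so $\beta_1+1$, $\beta_0$ and $\gamma$ are integrable with respect to probability and time. They are also bounded.

Differentiation of the polynomial $C_j$ gives $\gamma=(1-u)hC'$, and clearly $\beta_0-\beta_1=\gamma+u^{n-1}$. Next, split the balance of rates that defines \eqref{eq:h} according to whether one particular unreported opponent is present or not. This gives $(1-u)(\beta_1+hC)+u\beta_0=0$, and hence
\begin{equation}\label{eq:beta}
\beta_0=(1-u)\big(\gamma+u^{n-1}-hC\big).
\end{equation}

Now release the two held players and let them use strategies $A$ and $B$, by which we also name them. Let $\Sigma(A,B)$ be the sum of their expected payoffs. Until one of them is reported, the residents behave as in the reference game. We first account for the time cost of $A$ and the amounts that she collects from departing residents. By \eqref{eq:rate} these can be written as time integrals, and there are three cases while $A$ is present.
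\begin{enumerate}[(i)]
\item $B$ is present. Given the reference game, this has probability $(1-F_A)(1-F_B)$. The expected net rate of gain of $A$, given the record, is $\beta_1$.
\item $B$ has left but is unreported. Given the reference game, this has probability $(1-F_A)(F_B-P_B)$, and the expected net rate is $\beta_0$.
\item $B$ has been reported. All unreported opponents of $A$ are then residents. Apply Lemma \ref{lem:indep} to the true game, conditioning on the pairs of $A$ and $B$. By \eqref{eq:h}, the expected gain and the expected cost cancel.
\end{enumerate}
The same holds with $A$ and $B$ interchanged.

It remains to count what the two collect from each other. Let $\tau$ be the first time at which one of them leaves, and suppose that $\E\tau<\infty$. Exactly one of them outlasts the other, by lottery in the case of a tie, and she collects $c_{X(\tau)}$. Writing $c_{X(\tau)}-c_0$ as a sum over departures of residents and using \eqref{eq:rate}, we get
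\[
\E c_{X(\tau)}=c_0+\E\int_0^\infty(1-F_A)(1-F_B)\,\gamma\,dt .
\]
Altogether,
\begin{align*}
\Sigma(A,B)=2V_1+c_0&+\E\int_0^\infty(1-F_A)(1-F_B)(2\beta_1+\gamma)\,dt\\
&+\E\int_0^\infty\beta_0\big[(1-F_A)(F_B-P_B)+(1-F_B)(F_A-P_A)\big]dt .
\end{align*}
If $\E\tau=\infty$, both sides are $-\infty$. This cannot happen when $A=G$.

By Proposition \ref{prop:nash}, $2\Delta(H)=2\Sigma(G,H)-\Sigma(G,G)-\Sigma(H,H)$. The constant and linear terms cancel in this combination, which leaves
\[
2\Delta(H)=\E\int_0^\infty\Big[-(2\beta_1+\gamma)\phi^2+2\beta_0\,\phi\,(\phi-P_H+P)\Big]dt .
\]
By \eqref{eq:P},
\[
\phi-P_H+P=(1-p(t,t))\,\phi+\int_0^t\phi(s)\,\partial_sp(t,s)\,ds ,
\]
which also shows that the inner integral is bounded. Finally, by \eqref{eq:beta} the coefficient of $\phi^2$ is
\[
2(\beta_0-\beta_1)-\gamma-2p(t,t)\beta_0=\gamma+2u^{n-1}-2\theta\big(\gamma+u^{n-1}-hC\big)=Q .\qedhere
\]
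\end{proof}

We obtain a sufficient condition for flat rules and a necessary condition for all rules.

\begin{corollary}\label{cor:criterion}
\begin{enumerate}[(i)]
\item If the rule is flat and, almost surely in the reference game, $Q(t)>0$ for all $t>0$, then $G$ is the unique ESS.
\item For any rule, if there is a time $t_0\ge0$ such that $Q(t_0)<0$ with positive probability in the reference game, then there is no ESS.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:identity}, $\Delta(H)>0$ unless $\phi(t)=0$ almost surely for almost every $t$. Given a record $\omega$ and a time $t>t_\omega$, the round lasts beyond $t$ with positive probability, by \eqref{eq:reports}. In the exceptional case, Fubini's theorem and right-continuity therefore give $F_H=F$ on $[t_\omega,\infty)$ for almost every record with $j\le N-2$. Applying this to the initial parts of the record as well, we see that $H$ is equivalent to $G$. So $G$ is an ESS, and it is unique by Proposition \ref{prop:nash}.

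(ii) Almost surely no report is made at the fixed time $t_0$. Hence the event $S=\{Q(t_0)<0\}$ is determined, up to a null set, by the reports made before $t_0$. Take a smooth $\psi\not\equiv0$ supported in $(0,1)$, and for $0<\delta<1$ put
\[
\phi(t)=\eta\,\mathbb I_S\,\psi\big((t-t_0)/\delta\big).
\]
We have $\dot F\ge\underline h\,e^{-\overline ht}$ along every record, so we may choose $\eta=\eta(\delta)>0$ with $|\dot\phi|\le\dot F$. Let $H$ be the strategy of leaving when $F+\phi$ reaches $U$. Then $F_H=F+\phi$. By bounded convergence and the Lipschitz condition on $p$, formula \eqref{eq:identity} gives
\[
\frac{2\Delta(H)}{\eta^2\delta}=\E\big[Q(t_0)\mathbb I_S\big]\int_0^1\psi^2+o(1)+\mathcal O(\delta),\qquad\delta\to0 .
\]
So $\Delta(H)<0$ for small $\delta$, and $G$ is not an ESS.

Any other equilibrium $G'$ has $F_{G'}=F$ outside a null set of records with $j\le N-2$. Since $\dot F_H\le2\dot F$, we have $\dot P_H\le2\dot P$. An unreported $H$-player is reported at the rate $\dot P_H/(1-P_H)$, so this set of records is also null in any game among $G$-players and $H$-players. Replacing $G$ by $G'$ in such a game therefore changes no payoff, and the same mutant shows that $G'$ is not an ESS.
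\end{proof}

\section{Properties of the reporting rules and existence of an ESS}

The only term of \eqref{eq:Q} that can be negative is the one with $C'$, and it carries the factor $1-2\theta$. For a flat rule $P=pF$, so that $\theta=p(1-F)/(1-pF)$. This equals $1/2$ exactly when $p=1/(2-F)$. The last expression increases with time, as a reporting rule must, and this leads to our main example.

\begin{theorem}\label{thm:balanced}
Let $N\ge2$ and let $V_1<\dots<V_N$ be arbitrary. Along each record let $y$ solve
\[
\dot y=(1-y)\,h_{j(t)}(y/2),\qquad y(0)=0,
\]
and define a flat rule by
\[
p(t,s):=\frac1{2-y(t)} .
\]
Under this rule the game has a unique ESS, which is to leave when $y(t)$ reaches $U$. Moreover, every strategy $H$ satisfies
\[
\Delta(H)\ge\frac1{2(N-1)}\,\E\int_0^\infty(F_H-y)^2\,dt .
\]
\end{theorem}

\begin{proof}
The value $y(t)\in[0,1)$ depends only on the reports made before $t$, and $0\le\partial_tp\le\dot y\le\overline h$. So $p$ is a reporting rule. If we insert $F=y$ in \eqref{eq:P} and \eqref{eq:u}, we find
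\[
1-P=\frac{2(1-y)}{2-y},\qquad 1-u=\frac{1-y}{1-P}=1-\frac y2 .
\]
Thus $u=y/2$ and $y$ solves \eqref{eq:F}. By uniqueness it is the function $F$ of this rule. It follows that $\theta=1/2$ at all times and along every record, and therefore
\[
Q=hC+u^{n-1}\ge\frac1n\ge\frac1{N-1}.
\]
Now apply Theorem \ref{thm:identity} and Corollary \ref{cor:criterion}(i).
\end{proof}

The rule changes neither the equilibrium payoff $V_1$ nor, under the assumptions of Proposition \ref{prop:limit}, the limiting time evolution. The convexity assumption of \cite[Corollary 5.4]{HW} can thus be removed completely by giving the players the right information. The rest of this section shows that there is little room to simplify the construction. We start with its initial value $1/2$.

\begin{proposition}\label{prop:lower}
Let $N\ge3$, take any reporting rule, and put $p_0:=p(0,0)$. If there is an ESS, then
\begin{equation}\label{eq:lower}
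(2p_0-1)(N-2)(c_1-c_0)\le2p_0c_0 .
\end{equation}
In particular, let $V_k=(k/N)^\alpha$ and $\rho:=(3^\alpha-2^\alpha)/(2^\alpha-1)$. Then the existence of an ESS requires
\begin{align*}
p_0&\ge\frac12-\frac1{2(N-2)(1-\rho)}&&\text{if }0<\alpha<1,\\
p_0&\le\frac12+\frac1{(N-2)(\rho-1)}&&\text{if }\alpha>1 .
\end{align*}
\end{proposition}

\begin{proof}
At time $0$ we have $j=0$, $u=0$, $\theta=p_0$ and $n=N-1\ge2$. Hence
\[
Q(0)=h\big[(1-2p_0)(N-2)(c_1-c_0)+2p_0c_0\big],
\]
and \eqref{eq:lower} follows from Corollary \ref{cor:criterion}(ii). For powers, $c_1/c_0=\rho$, which is less than $1$ for $\alpha<1$ and greater than $1$ for $\alpha>1$. In the first case we may assume $2p_0\le1$, and in the second we use $2p_0\le2$, on the right-hand side of \eqref{eq:lower}.
\end{proof}

If $p_0=0$ and $c_1<c_0$, there is consequently no ESS for any $N\ge3$, however short the delays are. In the static model the inequality $Q(0)<0$ was noted in \cite[Theorem 5.3]{HW}. We see that it already rules out an ESS, so the number $N^*$ in \cite[Theorem 5.5]{HW} can be taken to be $3$ for every $\alpha\in(0,1)$.

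For constant rules the bounds of Proposition \ref{prop:lower} locate the exact range of the two theorems of \cite{HW}.

\begin{theorem}\label{thm:threshold}
Let each departure be reported at once with a constant probability $p\in[0,1]$, and otherwise never.
\begin{enumerate}[(i)]
\item Fix $N\ge3$. Every strictly increasing convex prize sequence admits an ESS if and only if $p\le1/2$.
\item Let $V_k=(k/N)^\alpha$ with $0<\alpha<1$. If $p<1/2$, there is no ESS for all large $N$. If $p\ge1/2$, there is an ESS for every $N$.
\item The prizes $(k/N)^\alpha$ admit an ESS for all $\alpha>0$ and all $N$ if and only if $p=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For convex prizes $C'\ge0$. If $p\le1/2$, then $\theta\le1/2$ and all three terms of $Q$ are non-negative. The second is positive if $p>0$. If $p=0$, the third is positive for $t>0$. So Corollary \ref{cor:criterion}(i) applies. If $p>1/2$, a convex sequence with $c_1/c_0$ large violates \eqref{eq:lower}.

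(ii) The first claim follows from Proposition \ref{prop:lower}. Let $p\ge1/2$. Dropping the last term of \eqref{eq:Q}, we have
\[
Q\ge(1-u)\,h\,\big[(1-2p)C_j'(u)+2p\,(uC_j(u))'\big].
\]
The $c_r$ decrease, so $(1-2p)C_j'\ge0$. For the other term we write
\[
uC_j(u)=\frac1n\sum_{k=1}^nk\,c_{j+k-1}\binom nku^k(1-u)^{n-k}.
\]
The sequence
\[
k\,c_{k-1}=\alpha N^{-\alpha}\int_0^1\frac k{k+x}\,(k+x)^\alpha\,dx
\]
increases with $k$, and hence so does $k\,c_{j+k-1}=\frac k{j+k}\,(j+k)c_{j+k-1}$. A polynomial with strictly increasing Bernstein coefficients has a positive derivative on $[0,1]$. Thus $(uC_j)'>0$ and $Q>0$.

(iii) Sufficiency follows from (i) and (ii), the case $N=2$ being immediate since then $Q=2$. Necessity follows from Proposition \ref{prop:lower} with $\alpha=1/2$ and $\alpha=2$.
\end{proof}

One might hope that the constant rule $p=1/2$, or some other constant chosen for the prizes, always works. It does not, because $\theta=p(1-u)$ becomes small as unreported departures accumulate.

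\begin{proposition}\label{prop:smooth}
Let $V\in\mathcal C^2[0,1]$ with $V'>0$, let $V_k=V(k/N)$, and consider a constant rule $p\in[0,1)$. If
\begin{equation}\label{eq:smooth}
\big(1-2p(1-x)\big)\frac{V''(x)}{V'(x)}+2p<0
\end{equation}
for some $x\in(0,1)$, then there is no ESS for all large $N$. If $V'(x)=e^{4x(1-x)}$ and $N$ is large, no constant rule $p\in[0,1]$ admits an ESS.
\end{proposition}

\begin{proof}
Along the empty record, $u=(1-p)F/(1-pF)$ takes the value $x$ at some finite time $t_0$. The record is still empty at that time with positive probability. By Bernstein's approximation theorem, $NC_0(x)\to V'(x)$ and $NC_0'(x)\to V''(x)$. Hence $(1-x)h_0(x)\to1/V'(x)$. Since also $Nx^{N-2}\to0$, the difference between $NQ(t_0)$ on the empty record and the left-hand side of \eqref{eq:smooth} tends to zero, uniformly in $p$. Corollary \ref{cor:criterion}(ii) gives the first claim.

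In the example $V''/V'=4-8x$. At $x=0.9$ the left-hand side of \eqref{eq:smooth} is at most $-0.8\cdot3.2+2<0$ for all $p<1$. For $p=1$, inequality \eqref{eq:lower} fails for large $N$, because $(N-2)(c_1/c_0-1)\to4$.
\end{proof}

For $p=0$, condition \eqref{eq:smooth} reads $V''(x)<0$. For prize functions in this class, this confirms the expectation at the end of \cite[Section 5]{HW} that non-convex prizes have no static ESS when $N$ is large.

Finally, the rule of Theorem \ref{thm:balanced} uses the prizes to set the pace of the reports. This is unavoidable as soon as there are five players.

\begin{theorem}\label{thm:universal}
If $N\le4$, the constant rule $p=1/2$ admits an ESS for every strictly increasing prize sequence. If $N\ge5$, then for every reporting rule there is a strictly increasing prize sequence with no ESS.
\end{theorem}

\begin{proof}
Let $N\le4$ and $p=1/2$, so that $n\le3$ and $1-2\theta=u$. Each polynomial $b(u)=u^r(1-u)^{n-1-r}$ satisfies $(1-u)b'\ge-(n-1)b$. Hence $(1-u)C'\ge-(n-1)C$, and \eqref{eq:Q} and \eqref{eq:h} give
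\[
\frac Q{hC}\ge1-nu+\frac{n(1+u)u^{n-1}}{1+u+\dots+u^{n-1}} .
\]
For $n=1,2,3$ the right-hand side equals
\[
2,\qquad1,\qquad\frac{(1-u)^2}{1+u+u^2},
\]
respectively. Since $u<1$, we have $Q>0$, and Corollary \ref{cor:criterion}(i) applies.

Now let $N\ge5$ and take any rule. If $p_0>1/2$, prizes with $c_1/c_0$ large violate \eqref{eq:lower}. Otherwise there is a $T>0$ such that $p(t,s)\le3/4$ for $s\le t\le T$ along the empty record. Choose
\[
c_r=\varepsilon\cdot100^{-r},\qquad\text{so that}\qquad C_0(u)=\varepsilon\,(1-0.99\,u)^{N-2}.
\]
Along the empty record $P(T)\le3/4$, and so
\[
1-u(T)\le4(1-F(T))\le4e^{-T/(N\varepsilon)} .
\]
For small $\varepsilon$, the continuous function $u$ therefore equals $9/10$ at some time $t_0\le T$. At that time $1-2\theta\ge4/5$ and $(1-u)C'/C=-\frac{99}{109}(N-2)$. By \eqref{eq:h} we also have $u^{n-1}\le hC$. Hence
\[
\frac{Q(t_0)}{hC}\le2-\frac45\cdot\frac{99}{109}\,(N-2)\le2-\frac{1188}{545}<0 .
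\]
The record is empty at time $t_0$ with positive probability, so there is no ESS by Corollary \ref{cor:criterion}(ii).
\end{proof}

The negative results of this section concern the rules of Definition \ref{def:rule}. They do not cover private messages, false reports, or labels that are correlated between players. The positive results concern the ESS of Definition \ref{def:ess}, and we make no claim about a uniform invasion barrier or about a particular evolutionary dynamics.

\appendix

\section{Uniqueness of the equilibrium}\label{app:unique}

Here we complete the proof of Proposition \ref{prop:nash}. Let $H$ be an equilibrium. Its payoff is finite, since leaving at time $0$ yields at least $V_1$. Single out a player $A$, and consider the records generated by her $N-1$ opponents while she is held.

At the beginning of a round with record $\omega$, let $F_0$ and $P_0$ be the values of $F_H(t_\omega)$ and $P_H(t_\omega)$ when only departures in earlier rounds are counted. Call $\omega$ \emph{live} if $j\le N-2$ and $F_0<1$. If it is not live, then almost surely all opponents have left, and $A$ has nothing more to gain or to pay. If it is live and $A$ uses $H$, she is still present with probability $1-F_0>0$. Let $W(\omega)$ be her expected net gain from then on, given that she is present.

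We claim that, for almost every live record, $W(\omega)=0$ and $F_H$ solves the differential equation in \eqref{eq:F} on $[t_\omega,\infty)$, starting from $F_0$. We use downward induction on $j$. Every round increases $j$, so we may assume that later rounds contribute nothing to $W(\omega)$.

Let $\mu$ be the law of the planned time of an $H$-player who is present. Thus $\mu[t_\omega,x]=(F_H(x)-F_0)/(1-F_0)$. Let $g(x)$ be the expected net gain of $A$ in the current round if she plans the time $x\in[t_\omega,\infty]$. Then $W=\int g\,d\mu$. By Lemma \ref{lem:indep},
\[
g(x)=a(x)-\int_{t_\omega}^x\ell(t)\,dt,\qquad
\ell=\frac{(1-P_H)^n-(F_H-P_H)^n}{(1-P_0)^n}.
\]
Here $\ell(t)$ is the probability that, with $A$ held, the round is still going on at time $t$ and some opponent is present. The function $a(x)$ is the expected amount collected in the round, and it is bounded and non-decreasing.

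Fix a rational $r\ge0$. On any measurable set of records with a given number of rounds, $A$ could deviate by planning the time $t_\omega+r$ and leaving at once if a new round begins. This yields at least $g(t_\omega+r)$. Since $H$ is an equilibrium, for almost every live record we have $g(t_\omega+r)\le W$ for all rational $r\ge0$. It follows that
\[
g(x)\le g(x+)\le W\quad\text{for all finite }x,\qquad g(\infty)=\lim_{x\to\infty}g(x)\le W .
\]
Hence $g=W$ holds $\mu$-almost everywhere.

Suppose that $\mu$ has a finite atom $x$. With positive probability all $n$ unreported opponents are present and plan the time $x$. Waiting slightly longer than $x$ then wins the lottery for certain, so $g(x+)>g(x)=W$, which is impossible. Thus $F_H$ is continuous on $[t_\omega,\infty)$ with $F_H(t_\omega)=F_0$. Lemma \ref{lem:indep} now gives $a(t_\omega)=0$ and
\[
da=\frac{n\,C_j(u_H)\,(1-P_H)^{n-1}}{(1-P_0)^n}\,dF_H .
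\]
In particular $g$ is continuous, and $g=W$ on the support of $\mu$ in $[t_\omega,\infty]$.

Suppose that some $x\ge t_\omega$ with $F_H(x)<1$ is outside the support, and let $x'\le\infty$ be the next point of the support. On $[x,x')$ the function $a$ is constant and $\ell>0$. So $g(x)>g(x')=W$, which is again impossible. Therefore $g=W$ on the whole interval where $F_H<1$. This interval contains $t_\omega$, so $W=g(t_\omega)=0$. On it, the identity $da=\ell\,dt$ reads
\[
dF_H=\frac{(1-P_H)(1-u_H^n)}{n\,C_j(u_H)}\,dt=(1-F_H)\,h_j(u_H)\,dt .
\]
Since $h_j$ is bounded, $F_H$ never reaches $1$. This proves the claim.

Now go forward from the empty record, which is live. By the claim and the uniqueness of the solution of \eqref{eq:F}, we find, one round after another, that almost every record with $j\le N-2$ is live and satisfies $F_H=F$. These records consequently have the same law under $H$ as under $G$. Hence $H$ is equivalent to $G$. \qed

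\end{document}
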